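# A Square-Root Law for the Price of Security in Hierarchical Cache-Aided Linear Function Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hierarchical caching system, a server with $N$ files reaches $K_1$ mirror sites with caches of $M_1$ files, and each mirror site serves $K_2$ users with caches of $M_2$ files. Without security, the server can stay silent as soon as $M_1+M_2\ge N$. We show that security against a wiretapper, with stored keys counted as cache content, raises this threshold by
$$\Theta\big((1-M_2/N)\min\{K_2,\ \sqrt N+N/M_2\}\big)$$
files. This holds for arbitrary codes and for all $N\ge K_1K_2$ and $1\le M_2<N$. In the same range we determine the whole load region with security and demand privacy, up to absolute constant factors in the two loads and in this memory price.

We also treat a silent server with $M_1+M_2=N$ and no security or privacy. The mirror load is then at least $M_1(1-(1-1/N)^{K_2})$. This bound is exact for $M_1\le N/K_2$ and is always within a factor $e/(e-1)$ of the optimum. Shannon-type inequalities cannot prove it. For one mirror site, $K_2=N$ and $M_1=M_2=N/2$, the optimal load is linear in $N$, while the Shannon linear programming bound is $O(\sqrt N)$.

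## I. Introduction

Coded caching, introduced by Maddah-Ali and Niesen [2], [3], uses the contents stored by different users to make one transmission useful to many of them. Karamchandani, Niesen, Maddah-Ali and Diggavi [4] extended it to the $(K_1,K_2;M_1,M_2;N)$ hierarchical system. There the server broadcasts with load $R_1$ to the mirror sites, and each mirror site broadcasts with load $R_2$ to its own users.

The load region was approximated in [4] within a multiplicative and an additive gap, and both gaps were reduced in [5]. Further schemes appear in [6], [7]. An additive gap says little when $R_1$ is close to zero, that is, when the mirror sites take over the work of the server. For this case, [4, Example 2] conjectured that $(R_1,R_2)=(0,1)$ is not achievable with $K_1=1$ and $M_1=M_2=N/2$. Liu, Zhang and Xie studied this tension for one mirror site with two users; see the account in [7, Sec. I-B].

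In a single-layer network, security is cheap. At most one extra file per cache protects the Maddah-Ali–Niesen scheme against a wiretapper [8]. The same file also provides demand privacy [9], even for linear function retrieval [10]. The exact secure tradeoff for three users was found in [11], and secure schemes with caching relays in combination networks were given in [12].

Kong, Wu and Cheng [1] brought security, privacy and linear function retrieval together in the hierarchical system. They built schemes from hierarchical placement delivery arrays and observed that their key memory is a negligible fraction of a large library. Their lower bound concerns only $R_1$, under uncoded placement and without security. This leaves open how much memory security really costs, and which loads are possible when that memory is not available.

We answer both questions, up to constant factors, without letting $N$ grow relative to the number of users. The mechanism is simple. When the server is silent, a mirror site needs a key as long as its transmission. It can shorten the transmission by multicasting, but only if its cache overlaps the caches of its users. With many users and $M_2\approx N/2$, an overlap of $a$ files allows a load of order $N/a$. The memory lost is then of order $a+N/a\ge2\sqrt N$. The main work is to prove that no code avoids this loss.

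### A. Contribution and Paper Organization

- We bound the extra mirror memory that a secure system needs to keep the server silent. For $M_2\ge\sqrt N$ and growing $N$ and $K_2$, the bounds agree asymptotically when $K_2\le\sqrt{2N}$, and are asymptotically within a factor $\sqrt2$ otherwise (Theorem 1).
- For all $N\ge K_1K_2$ and $1\le M_2<N$, we give necessary conditions and sufficient conditions for secure and private achievability that differ only in absolute constants (Theorem 2).
- Without security or privacy, and for $R_1=0$ and $M_1+M_2=N$, we determine the optimal $R_2$ within a factor $e/(e-1)$, and exactly when $M_1\le N/K_2$ (Theorem 3). This proves the conjecture of [4] for all $N\ge K_2\ge3$.
- In the setting of that conjecture with $K_2=N$, we show that the Shannon linear programming bound falls short by a factor $\Omega(\sqrt N)$ (Theorem 4).

We use several earlier ideas. Conditionally independent copies go back to Zhang and Yeung [13] and Dougherty, Freiling and Zeger [14]; Tian [15] recently applied them to regenerating codes. Conditioning on one user after another follows single-layer converses such as [16]. The quadratic set function in Section VIII is adapted from Csirmaz [17]. The linear programming bound was studied for caching in [18], and it is known to be loose for some index coding and network coding problems [19], [20].

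Section II defines the problem, and Section III gives two basic schemes. Section IV states the results, and Sections V–VIII prove them. Section IX concludes the paper.

### B. Notations

- $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. A positive number divided by zero is $\infty$.
- $f\asymp g$ means that $f/g$ lies between two positive absolute constants.
- Lengths and entropies are measured in files.
- We write
$$\nu=N-M_2,\qquad u=\nu/N,\qquad \Delta=M_1+M_2-N.$$

## II. Problem Definitions

The library $\mathcal W=(W_1,\dots,W_N)$ consists of independent files, each uniform over $\mathbb F_q^B$. For $\mathbf v\in\mathbb F_q^N$ let $L_{\mathbf v}=\sum_n v_nW_n$. The server holds a private random variable $P$, independent of $\mathcal W$.

*1) Placement phase.* Mirror site $i\in[K_1]$ stores $Z_i$, of length at most $M_1$. Its user $(i,k)$, $k\in[K_2]$, stores $\widetilde Z_{i,k}$, of length at most $M_2$. Both are arbitrary functions of $(\mathcal W,P)$. Since keys take space, we allow $M_1>N$.

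*2) Delivery phase.* User $(i,k)$ requests $L_{\mathbf d_{i,k}}$. The request vectors are uniform, mutually independent and independent of $(\mathcal W,P)$. They form the demand matrix $\mathbf D$.

The server sends a function $X$ of $(\mathcal W,P,\mathbf D)$, of length at most $R_1$. Mirror site $i$ sends $Y_i$, of length at most $R_2$. It computes $Y_i$ from $Z_i$, $X$, the requests of its users and, if it wishes, fresh private coins. We consider three constraints.

- **Decodability.** $L_{\mathbf d_{i,k}}$ is a function of $(Y_i,\widetilde Z_{i,k},\mathbf d_{i,k})$.
- **Security.** $I(\mathbf D,\mathcal W;X,Y_1,\dots,Y_{K_1})=0$.
- **Privacy.** For every set of users, the requests of the remaining users are independent of the following collection: $\mathcal W$, all signals, all mirror caches, and the caches and requests of that set.

A tuple $(M_1,M_2,R_1,R_2)$ is *achievable* if it is a limit of tuples attained by decodable schemes. It is *S-achievable* if these schemes can be taken secure, and *SP-achievable* if they can be taken secure and private.

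**Remark 1.** A mirror site knows only the keys that it stores or receives. This matches the memory accounting in [1] and the convention for users in [9], although the formal mirror encoder in [1] lists $P$ among its arguments.

Our security and privacy constraints imply those of [1]. Our lower bounds use only single-file requests and, where security is assumed, only $I(\mathcal W;Y_1\mid\mathbf D)=0$. The results therefore also hold under the security and privacy constraints of [1].

## III. Re-Keyed Schemes

A mirror site that alters a packet should also replace its key, as the following example shows.

**Example 1.** In Example 3 of the arXiv version of [1], the second mirror site forwards the first server packet unchanged. The first mirror site subtracts a known linear combination of file packets from it and keeps the same key. A wiretapper who hears both mirror sites obtains that combination by subtraction. So that scheme does not meet the joint second-layer security constraint of [1].

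The schemes below avoid this leak. They combine the placement of [3], the product delivery of [6], [1], the forwarding scheme of [4] and the key superposition of [9]. Define $r(0,K)=K$ and, for $0<\mu\le1$,
$$r(\mu,K)=\frac{1-\mu}{\mu}\big(1-(1-\mu)^K\big).$$
Then
$$r(\mu,K)\le(1-\mu)\min\{K,1/\mu\}.\tag{1}$$

**Lemma 1.** For all $\mu_1,\mu_2\in[0,1]$, the tuples
$$\mathsf A(\mu_1,\mu_2)=\big(\mu_1N+r(\mu_2,K_2),\ \ 1+\mu_2(N-1),\ \ r(\mu_1,K_1)r(\mu_2,K_2),\ \ r(\mu_2,K_2)\big),$$
$$\mathsf B(\mu_2)=\big(0,\ \ 1+\mu_2(N-1),\ \ r(\mu_2,K_1K_2),\ \ r(\mu_2,K_2)\big)$$
and their convex combinations are SP-achievable.

*Proof.* By taking limits we may assume that all parameters are rational. Convex combinations are obtained by splitting the files and using independent randomness for each part.

*Placement for $\mathsf A$.* Split each file into packets indexed by $\mathcal A\subseteq[K_1]$ and $\mathcal B\subseteq[K_2]$, of length
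$$\mu_1^{|\mathcal A|}(1-\mu_1)^{K_1-|\mathcal A|}\mu_2^{|\mathcal B|}(1-\mu_2)^{K_2-|\mathcal B|}.$$
Write $L_{\mathbf v,\mathcal A,\mathcal B}$ for the corresponding packet of $L_{\mathbf v}$. Draw independent uniform vectors $\mathbf p_{i,k}\in\mathbb F_q^N$. Draw independent uniform keys $V_{i,\mathcal A,\mathcal S}$ and $V^0_{\mathcal R,\mathcal S}$, where $\mathcal R\subseteq[K_1]$ and $\mathcal S\subseteq[K_2]$ are nonempty. Each key has the length of the packet that it masks below.

- Mirror site $i$ stores the file packets with $i\in\mathcal A$. It also stores $V_{i,\mathcal A,\mathcal S}$ when $i\in\mathcal A$, and $V_{i,\mathcal A,\mathcal S}-V^0_{\mathcal A\cup\{i\},\mathcal S}$ when $i\notin\mathcal A$.
- User $(i,k)$ stores the file packets with $k\in\mathcal B$. It also stores $V_{i,\mathcal A,\mathcal S}+L_{\mathbf p_{i,k},\mathcal A,\mathcal S\setminus\{k\}}$ for all $\mathcal A$ and all $\mathcal S\ni k$.

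*Delivery for $\mathsf A$.* The vectors $\mathbf q_{i,k}=\mathbf p_{i,k}+\mathbf d_{i,k}$ are sent to everyone, at a load that vanishes as $B\to\infty$. Let
$$T_{i,\mathcal A,\mathcal S}=\sum_{k\in\mathcal S}L_{\mathbf q_{i,k},\mathcal A,\mathcal S\setminus\{k\}}.$$
The server sends all packets $V^0_{\mathcal R,\mathcal S}+\sum_{i\in\mathcal R}T_{i,\mathcal R\setminus\{i\},\mathcal S}$. Mirror site $i$ sends all packets $V_{i,\mathcal A,\mathcal S}+T_{i,\mathcal A,\mathcal S}$.

If $i\in\mathcal A$, the mirror site computes this packet from its cache. Otherwise it takes the server packet with $\mathcal R=\mathcal A\cup\{i\}$, cancels the terms of the other mirror sites, and adds its stored key difference. A user $k\in\mathcal S$ cancels the terms of the other users and subtracts its stored key. What remains is $L_{\mathbf d_{i,k},\mathcal A,\mathcal S\setminus\{k\}}$. Adding up the lengths gives $\mathsf A(\mu_1,\mu_2)$.

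*Scheme $\mathsf B$.* The server itself runs the second layer of the scheme above for all $K_1K_2$ users. Each mirror site forwards, unchanged, the packets whose set $\mathcal S$ contains one of its users. These have total length $r(\mu_2,K_2)$.

*Security and privacy.* The vectors $\mathbf q_{i,k}$ are uniform and independent of $(\mathbf D,\mathcal W)$. Distinct transmitted packets carry independent uniform keys. This gives security.

The collection in the privacy constraint is a function of $\mathcal W$, the keys, all vectors $\mathbf q_{i,k}$, and the requests of the given set. For a user outside the set, $\mathbf p_{i,k}$ enters this list only as a one-time pad on $\mathbf d_{i,k}$. This gives privacy. ∎

## IV. Main Results and Performance Analysis

### A. The Price of Security

Without security, $R_1=0$ is possible exactly when $\Delta\ge0$: the mirror sites store one part of each file and the users store the rest. For fixed $M_2$, let $\Delta^*$ be the infimum of $\Delta$ over S-achievable tuples with $R_1=0$.

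**Theorem 1.** Let $1\le M_2<N$ and $s=\min\{K_2,\lfloor\sqrt{2N}\rfloor\}$. Then
$$\nu\Big(1-\big(1-\tfrac1N\big)^s\Big)\ \le\ \Delta^*\ \le\ \nu\,\frac{K_2+1}{N-1}.$$
If $M_2\ge\sqrt N$, then also $\Delta^*\le 2\nu/(\sqrt N-1)$. Both upper bounds remain valid when privacy is required as well.

Let $N,K_2\to\infty$ with $\sqrt N\le M_2<N$. If $K_2\le\sqrt{2N}$, then $\Delta^*=(1+o(1))uK_2$, and encrypted unicast is asymptotically optimal. If $K_2\ge\sqrt{2N}$, then
$$(\sqrt2-o(1))\,u\sqrt N\ \le\ \Delta^*\ \le\ (2+o(1))\,u\sqrt N.$$
For example, with $N=K_2=10^6$ and $M_2=N/2$, the price is between 706 and 1002 files.

To describe all loads, define
$$y=u\min\Big\{K_2,\ \sqrt N+\frac N{M_2}\Big\},$$
$$\Phi(x)=\frac xN\,g(x),\qquad g(x)=\min\Big\{K_1K_2,\ K_2\Big(1+\frac N{M_1}\Big),\ 1+\frac x{M_2}\Big\},$$
$$\Psi(R_1)=u\min\Big\{K_2,\ \frac N{M_2}+\frac{\nu}{\Delta^++NR_1}\Big\}.$$

**Theorem 2.** Let $N\ge K_1K_2$, $M_1\ge0$ and $1\le M_2<N$. For $\lambda>0$, consider the conditions
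$$R_1\ge\lambda\,\Phi\big((\lambda y-\Delta)^+\big),\qquad R_2\ge\lambda\,\Psi(R_1).\tag{2}$$
Every S-achievable tuple satisfies (2) with $\lambda=2^{-20}$. Every tuple that satisfies (2) with $\lambda=2^7$ is SP-achievable.

So in the first layer, security acts like the loss of order $y$ files of memory. We have not optimized the constants.

**Corollary 1.** Under the assumptions of Theorem 2, the following hold.

1. $\Delta^*\asymp y$.
2. If $M_1+M_2\le N$, every S-achievable load pair, multiplied by an absolute constant, is attained at the same memories by the schemes of Lemma 1.
3. If $M_1+M_2=N$, the least S-achievable $R_1$ is $\asymp\frac yN\big(1+\frac y{M_2}\big)$. For $K_1=1$ and $K_2=N$, this is $\asymp N/M_2^3$ when $M_2\le\sqrt N$, and $\asymp u/\sqrt N$ when $M_2\ge\sqrt N$.

*Proof.* For part 1, set $R_1=0$ in (2). For part 2, note that when $\Delta\le0$ the two arguments of $\Phi$ differ by a factor of at most $2^{27}$. Moreover $\Phi(tx)\le t^2\Phi(x)$ for $t\ge1$, and $\Psi$ is nonincreasing. The proof of sufficiency uses only Lemma 1. Part 3 follows in the same way, using $1+y/M_2\le2K_2$. ∎

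In part 3 the first-layer load without security is zero. With $K_1=1$, $K_2=N$ and $M_2=N^{1/4}$, security raises it to order $N^{1/4}$.

### B. A Silent Server Without Security

For $M_1+M_2=N$, let $R_2^0$ be the least $R_2$ that is achievable with $R_1=0$, with no security or privacy constraint.

**Theorem 3.** For all $N,K_1,K_2$ and $M_1+M_2=N$,
$$M_1\Big(1-\big(1-\tfrac1N\big)^{K_2}\Big)\ \le\ R_2^0\ \le\ M_1\min\Big\{\frac{K_2}N,1\Big\}.$$
The two bounds are within a factor $e/(e-1)$. The lower bound is attained when $M_1\le N/K_2$.

For $M_1=N/2$ and $N\ge K_2\ge3$, the lower bound is at least $\frac12(3-3/N+1/N^2)>1$. This proves the conjecture of [4]. We claim no novelty for $K_2\le2$.

Now let $K_1=1$ and $M_1=M_2=N/2$. Consider the ground set
$$\mathcal G=\{L_{\mathbf v}:\mathbf v\in\mathbb F_q^N\}\cup\{Z,\widetilde Z_1,\dots,\widetilde Z_{K_2}\}\cup\{Y_{\mathbf D}:\mathbf D\in\mathbb F_q^{K_2\times N}\}.$$
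The *Shannon bound* $R_{\rm LP}$ is the least $R$ for which some monotone submodular function $h$ on the subsets of $\mathcal G$ satisfies the following conditions.

- On any set of elements $L_{\mathbf v}$, including the empty set, $h$ equals the dimension of the span of the vectors $\mathbf v$. Also $h(\mathcal G)=N$.
- $h(Z)\le N/2$, $h(\widetilde Z_k)\le N/2$ and $h(Y_{\mathbf D})\le R$.
- $h(Z,Y_{\mathbf D})=h(Z)$ and $h(\widetilde Z_k,Y_{\mathbf D},L_{\mathbf d_k})=h(\widetilde Z_k,Y_{\mathbf D})$.

This is the best lower bound on $R_2^0$ that Shannon-type inequalities among these variables can give.

**Theorem 4.** For $K_1=1$, $M_1=M_2=N/2$ and every $K_2$, we have $R_{\rm LP}\le\lceil\sqrt{2N}\rceil/2$. For $K_2=N$, in contrast, $R_2^0\ge(1-1/e)N/2$.

Already for $N=K_2=7$, Theorems 3 and 4 give $R_{\rm LP}\le2$ and $R_2^0>2.3$.

## V. Proof of Theorem 1

### A. Key, Overlap and Effective Load

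Fix a scheme and consider mirror site 1. Write $Z=Z_1$, $\widetilde Z_k=\widetilde Z_{1,k}$ and $\Theta=(\mathcal W,P)$.

Call a demand matrix *local* if the users of this mirror site request single files and all other users request $W_1$. Let $Y(\mathbf D)$ be the signal of the mirror site for a fixed $\mathbf D$. Whenever several such signals occur together, we generate them with independent coins. They are then conditionally independent given $\Theta$. Define the key size, the overlap and the effective load by
$$\kappa=H(Z\mid\mathcal W),\qquad a=\max_kI(Z;\widetilde Z_k),\qquad \rho=\max_{\mathbf D\text{ local}}I(Y(\mathbf D);\Theta).$$
By conditional independence, any $t$ local signals carry at most $t\rho$ information about $\Theta$.

The next lemma refines the usual cut-set bounds. It is proved in the Appendix.

**Lemma 2.** Every decodable scheme satisfies the following.

(a) $\kappa+a\le\Delta+NR_1$.

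(b) $N+\kappa\le s_1M_1+sM_2+\lceil N/s\rceil R_1$ for $s_1\in[K_1]$, $s_2\in[K_2]$ and $s=s_1s_2$.

(c) $N\le sM_2+\lceil N/s\rceil\rho$ for $s\in[K_2]$.

(d) $\rho\le R_2$. If the scheme is secure, then also $\rho\le\kappa+R_1$.

### B. A Lower Bound from Copies of the Library

A few user caches may together determine the library, so conditioning on them loses too much. We instead give each user its own copy of the library.

**Lemma 3.** If the server sends nothing, then for every $s\in[K_2]$,
$$\rho\ \ge\ \nu\Big(1-\big(1-\tfrac1N\big)^s\Big)-a\,\frac{s(s-1)}{2N}.$$

*Proof.* Given $Z$, draw pairs $(\mathcal W^{(k)},\widetilde Z'_k)$, $k\in[s]$, independently of one another and of the coins. The $k$-th pair has the conditional law of $(\mathcal W,\widetilde Z_k)$ given $Z$.

The signal $Y(\mathbf D)$ is generated from $Z$ and coins alone. Hence $(Y(\mathbf D),\mathcal W^{(k)},\widetilde Z'_k)$ has the same law as $(Y(\mathbf D),\mathcal W,\widetilde Z_k)$. The same signal therefore lets every user decode its requested file from its own copy.

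Choose requests $n_1,\dots,n_s$ in order. Write $C_k=(\widetilde Z'_k,W^{(k)}_{n_k})$, and let $n_k$ maximize
$$h_k=H\big(W^{(k)}_{n_k}\mid C_{<k},\widetilde Z'_k\big).$$
Put $S_k=h_1+\dots+h_k$. Conditional independence gives
$$I(Z;\widetilde Z'_j\mid C_{<j})=H(\widetilde Z'_j\mid C_{<j})-H(\widetilde Z'_j\mid Z)\le a.$$
By the chain rule, $I(Z;C_{<k})\le(k-1)a+S_{k-1}$. Since $C_{<k}$ and the $k$-th pair are independent given $Z$,
$$
\begin{aligned}
Nh_k&\ge H(\mathcal W^{(k)}\mid C_{<k},\widetilde Z'_k)\\
&\ge H(\mathcal W\mid\widetilde Z_k)-I(\mathcal W^{(k)},\widetilde Z'_k;C_{<k})\\
&\ge\nu-I(Z;C_{<k})\\
&\ge\nu-(k-1)a-S_{k-1}.
\end{aligned}
$$
Thus $\nu-S_k\le(1-1/N)(\nu-S_{k-1})+(k-1)a/N$. By induction,
$$\nu-S_s\le\nu(1-1/N)^s+a\,s(s-1)/(2N).$$

Finally, let $Y$ be the signal for a local matrix with requests $n_1,\dots,n_s$. Then
$$\rho\ge I(Y;Z)\ge I(Y;C_{\le s})\ge\sum_{k=1}^sI\big(Y;W^{(k)}_{n_k}\mid C_{<k},\widetilde Z'_k\big)=S_s.\qquad∎$$

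**Remark 2.** Suppose that $R_1$ only tends to zero along a sequence of schemes. Append to $Z$ the server signals for all $N^{K_2}$ local matrices. This raises $M_1$ by at most $N^{K_2}R_1\to0$. It leaves each $Y(\mathbf D)$ unchanged and makes the server silent on local matrices. So in the limit we may use Lemma 3 and Lemma 2(a),(d) with $R_1=0$.

### C. The Bounds on $\Delta^*$

For the lower bound, Lemma 2(a),(d) give $\Delta\ge\kappa+a\ge\rho+a$. Apply Lemma 3. Since $s(s-1)\le2N$, the total coefficient of $a$ is nonnegative, and the bound follows.

For the upper bounds, apply $\mathsf A(1,\mu_2)$ to a fraction $\alpha$ of each file, and $\mathsf B(1)=(0,N,0,0)$ to the rest. Then $R_1=0$ and
$$\nu=\alpha(1-\mu_2)(N-1),\qquad M_1=\alpha\big(N+r(\mu_2,K_2)\big).$$
With $\mu_2=0$ we get $\alpha=\nu/(N-1)\le1$ and $\Delta=\nu(K_2+1)/(N-1)$.

With $\mu_2=1/(\sqrt N+1)$ we get $\alpha=\nu/(N-\sqrt N)$, which is at most 1 when $M_2\ge\sqrt N$. By (1), $M_1\le\nu(N+2\sqrt N+1)/(N-1)$. Hence $\Delta\le2\nu/(\sqrt N-1)$. ∎

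## VI. Proof of Theorem 2

Throughout this section, $\Gamma=\Delta^++NR_1$ and $\Psi=\Psi(R_1)$.

### A. A Lower Bound for an Active Server

When $R_1>0$, different copies of the library would call for different server signals. We therefore replace Lemma 3 by an argument on demand matrices that pairwise share a request.

**Lemma 4.** For all integers $2\le s\le K_2$ and $G\ge1$,
$$\rho+sR_1+\frac aG\ \ge\ \frac{s-1}2\cdot\frac{\nu-Gs\rho}N.$$

*Proof.* Take $G$ disjoint cliques, each with vertex set $\mathbb Z_s$. Identify $\mathbb Z_s$ with $s$ users of mirror site 1. Give the edge $\{t,t'\}$ the colour $t+t'$ and an independent uniform label in $[N]$. The edges at a vertex have distinct colours.

Each vertex defines a local matrix. For each incident edge, the user given by its colour requests the file given by its label. All other users request $W_1$.

Fix one clique, and let $U$ consist of the mirror signals of the earlier cliques. Order the vertices of this clique uniformly at random, and call their signals $Y^1,\dots,Y^s$. Information quantities are computed for fixed labels and order, and $\mathbb E$ averages over the labels and the order. Put
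$$m_j=\mathbb E\,I(Y^j;\Theta\mid U,Y^{<j})\in[0,\rho].$$

Fix $j\in[s-1]$ and let $C=(U,Y^{<j})$. Exchanging positions $j$ and $j+1$ preserves the law of the order. Together with conditional independence given $\Theta$, this gives
$$m_j-m_{j+1}=\mathbb E\big[I(Y^{j+1};\Theta\mid C)-I(Y^{j+1};\Theta\mid C,Y^j)\big]=\mathbb E\,I(Y^{j+1};Y^j\mid C).\tag{3}$$

Let $k$ and $n$ be the colour and label of the edge joining vertices $j$ and $j+1$. Given $\widetilde Z_k$, each of $Y^j$ and $Y^{j+1}$ determines $W_n$. Hence
$$I(Y^{j+1};Y^j\mid C)+I(Y^{j+1};\widetilde Z_k\mid C,Y^j)=I(Y^{j+1};Y^j,\widetilde Z_k\mid C)\ge H(W_n\mid C,\widetilde Z_k).\tag{4}$$
The label $n$ does not affect the law of $(C,\widetilde Z_k,\mathcal W)$. Averaged over $n$, the right side of (4) is therefore at least
$$\frac{H(\mathcal W\mid C,\widetilde Z_k)}N\ \ge\ w:=\frac{\nu-Gs\rho}N.$$

Now condition on the labels, the set of the first $j$ vertices, and vertex $j+1$. The colour $k$ is then uniform over $j$ distinct values. So (3) and (4) imply
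$$jw\le j(m_j-m_{j+1})+\sum_{k'\in\mathbb Z_s}\mathbb E\,I(Y^{j+1};\widetilde Z_{k'}\mid U,Y^{\le j}).$$
Sum over $j\in[s-1]$. Since $\sum_jj(m_j-m_{j+1})\le\sum_jm_j\le s\rho$, we obtain
$$\binom s2w\le s\rho+\sum_{k'\in\mathbb Z_s}\mathbb E\,I(Y^1,\dots,Y^s;\widetilde Z_{k'}\mid U).$$

Finally, sum over the cliques by the chain rule. All $Gs$ mirror signals are generated from $Z$, coins and $Gs$ server signals. Their mutual information with $\widetilde Z_{k'}$ is thus at most $a+GsR_1$. This gives
$$G\binom s2w\le Gs\rho+s(a+GsR_1).$$
Divide by $Gs$. ∎

### B. Necessity

The conditions (2) are closed under limits, so we may fix one secure scheme. By Lemma 2,
$$a\le\Gamma,\qquad R_1\le\Gamma/N,\qquad u\le\rho\le\kappa+R_1\le2\Gamma.\tag{5}$$

**Step 1: two bounds on $\rho$.** We claim that
$$\rho\ge\frac u{16}\min\Big\{K_2,\frac N{M_2}\Big\},\qquad \rho\ge\frac u{512}\min\Big\{K_2,\sqrt N,\frac\nu\Gamma\Big\}.\tag{6}$$

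For the first bound, let $\sigma=\min\{K_2,N/M_2\}$. If $\sigma<2$, use $\rho\ge u$. Otherwise Lemma 2(c) with $s=\lfloor\sigma/2\rfloor$ gives $\rho\ge s/4\ge\sigma/16$.

For the second bound, let $\sigma=\min\{K_2,\sqrt N,\nu/(16\Gamma)\}$. It suffices to show $\rho\ge u\sigma/32$, which is clear if $\sigma<2$. Otherwise apply Lemma 4 with $s=\lfloor\sigma\rfloor$ and $G=\lceil N/s^2\rceil\le2N/s^2$. By (5), $sR_1\le u/16$ and $a/G\le su/16$. The right side of Lemma 4 is at least $su/4-\rho$. Hence $2\rho\ge su/8$, and $\rho\ge u\sigma/32$.

**Step 2: the second layer.** Combine $\rho\le2\Gamma$ with the second bound in (6). If the minimum there is $\nu/\Gamma$, we get $\Gamma^2\ge u^2N/1024$. So in every case
$$\Gamma\ge2^{-10}u\min\{K_2,\sqrt N\}.\tag{7}$$
If $K_2>\sqrt N$, then (7) gives $\nu/\Gamma\le2^{10}\sqrt N$. For every $K_2$, (6) therefore yields $\rho\ge2^{-19}u\min\{K_2,\nu/\Gamma\}$. Together with the first bound in (6),
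$$\Psi\le(16+2^{19})\rho\le2^{20}R_2.$$

**Step 3: the first layer.** Let $\lambda=2^{-20}$, $x=(\lambda y-\Delta)^+$ and $g=g(x)$. We may assume $x>0$.

By (5)–(7), $y\le(1024+32)\Gamma$, so $\lambda y\le\Gamma$. If $\Delta\ge0$, then $NR_1=\Gamma-\Delta\ge x$. If $\Delta<0$, then $NR_1=\Gamma\ge\lambda y$, and $NR_1\ge-\Delta$ by Lemma 2(a). In both cases $R_1\ge x/(2N)$. We distinguish three cases.

*Case 1: $x\le2M_2$.* Then $g\le3$, so $R_1\ge\Phi(x)/6$.

*Case 2: $x>2M_2$ and $g\le8K_2$.* If $M_2\ge\sqrt N$, then $y\le2M_2$. Otherwise $y\le2u\min\{K_2,N/M_2\}\le32\rho$. Either way $\lambda y\le M_2+\rho$, and so
$$x\le N-M_1+\kappa+R_1.$$
Apply Lemma 2(b) with $s_1=1$ and $s=\min\{K_2,\lfloor x/(2M_2)\rfloor\}\ge g/8$. This gives
$$\frac{3N}sR_1\ge\big(\lceil N/s\rceil+1\big)R_1\ge x-sM_2\ge\frac x2.$$
Hence $R_1\ge\Phi(x)/48$.

*Case 3: $g>8K_2$.* Then $M_1<N/7$. Take $s_1=\lfloor g/(4K_2)\rfloor$ and $s_2=K_2$, so that $g/8\le s\le g/4$. Since $y\le N$, we have $M_2+x\le2N$. The definition of $g$ now gives
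$$s_1M_1\le\frac{M_1+N}4\le\frac{2N}7,\qquad sM_2\le\frac{M_2+x}4\le\frac N2.$$
By Lemma 2(b), $R_1\ge s/10\ge g/80\ge\Phi(x)/160$.

This proves necessity.

### C. Sufficiency

Assume (2) with $\lambda=128$. Put $x=(128y-\Delta)^+$, $g=g(x)$ and $\mu=(M_2-1)/(N-1)$. Then
$$1-\mu\le2u\le2y,\qquad \min\{K_2,1/\mu\}\le2\min\{K_2,N/M_2\}.\tag{8}$$
The last inequality follows from $N\mu\ge M_2/2$ if $M_2\ge2$, and from $K_2\le N$ otherwise. By (1) and (8), $r(\mu,K_2)\le4\min\{y,\Psi\}$.

**Scheme I.** Suppose $M_1\ge4y$, and use $\mathsf A(\mu_1,\mu)$ with $\mu_1=\min\{1,(M_1-4y)/N\}$. This meets both memory constraints, and its second-layer load is at most $4\Psi$.

If $M_1\ge N+4y$, its first-layer load is zero and we are done. So assume from now on that $M_1<N+4y$. We have $1-\mu_1\le(M_2+x)/N$. If $M_1\ge8y$, the first-layer load of Scheme I is therefore at most
$$\frac{1-\mu_1}{\mu_1}K_2\le2\,\frac{M_2+x}N\,K_2\Big(1+\frac N{M_1}\Big).\tag{9}$$

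**Scheme II.** For $0\le\omega\le\mu/2$ and $0\le z\le1-\mu$, split each file into parts of lengths
$$\alpha=1-\mu-z+\omega,\qquad \beta=\mu-\omega+z.$$
Use $\mathsf A(1,\omega/\alpha)$ on the first part and $\mathsf B((\mu-\omega)/\beta)$ on the second, omitting any empty part. The user memory is exactly $M_2$. By (1) and (8), the scheme has the following properties.

- Its first-layer load is at most $z\min\{K_1K_2,1+2z/\mu\}$, which is read as zero if $z=0$.
- The first part has second-layer load $\rho_0\le(1-\mu)\min\{K_2,1+(1-\mu)/\omega\}$.
- The second part has second-layer load at most $(1-\mu)\min\{K_2,2/\mu\}\le8\Psi$.
- The mirror memory is $N\alpha+\rho_0\le\nu+2y+N\omega-Nz+\rho_0$.

Let $\gamma=\min\{\sqrt N,12\nu/\Gamma\}$. If $K_2\le\gamma$, take $\omega=0$, so that $\rho_0\le2uK_2$. Otherwise take $\omega=\min\{\mu/2,(1-\mu)/\gamma\}$, so that
$$\rho_0\le2u\big(4\min\{K_2,N/M_2\}+\gamma\big),\qquad N\omega\le2\nu/\gamma.$$
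Note that $u\min\{K_2,\gamma\}\le\min\{y,12\Psi\}$. In both cases, therefore,
$$\rho_0\le\min\{10y,32\Psi\},\qquad N\omega\le2y+\Gamma/6.$$
The total second-layer load is at most $40\Psi\le R_2$.

Put $z'=\min\{\omega,R_1/6\}$ and $z=z'+x/N$. Then $N\omega\le2y+\Delta^+/6+Nz'$. The mirror memory is thus at most
$$\nu+14y+\Delta^+/6-x\le\nu+\Delta=M_1,$$
because $14y+\Delta^+/6-\Delta\le(17y-\Delta)^+\le x$. If this value of $z$ exceeds $1-\mu$, use $(\omega,z)=(0,1-\mu)$ instead. That choice needs no mirror memory and obeys the same load bounds.

**The first-layer load.** If $x/N\le z'$, then $z\le2z'\le\mu$. Scheme II then has first-layer load at most $6z'\le R_1$.

Otherwise its first-layer load is at most $2g'x/N$, where
$$g'=\min\{K_1K_2,\ 1+4x/(N\mu)\}.$$
If $g'\le64g$, this is at most $128\Phi(x)\le R_1$.

It remains to treat $g'>64g$. In this case $K_1K_2>64g$, and we claim that
$$M_2\le x,\qquad K_2(1+N/M_1)\le3g.\tag{10}$$

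Suppose first that $M_2\ge2$. Then $8(1+x/M_2)\ge g'>64g$. Since $g\ge1$, this gives $x>M_2$. It also forces $g=K_2(1+N/M_1)$.

Suppose next that $M_2<2$. Then $N>64$, $u>1/2$ and $y\ge K_2/4$. Hence
$$x\ge124y-M_2+(N+4y-M_1)\ge2K_2+(N-M_1)^+>M_2.$$
If $g\ne K_2(1+N/M_1)$, then $g=1+x/M_2>x/2\ge K_2$. It follows that $x<2g<N/32$, so $M_1>N/2$ and $K_2(1+N/M_1)\le3K_2\le3g$. This proves (10).

By (10) and $K_1K_2>64g$, we have $M_1>8N/K_1\ge8K_2\ge8y$. So (9) applies, and Scheme I has first-layer load at most $12\Phi(x)\le R_1$. ∎

## VII. Proof of Theorem 3

### A. The Two Bounds

Here $\Delta=0$ and $\nu=M_1$. By Lemma 2(a) and Remark 2, the overlap $a$ vanishes in the limit. Lemma 3 with $s=K_2$ then gives the lower bound.

For the upper bound, the mirror sites store a fraction $M_1/N$ of each file and the users store the rest. Each mirror site sends either its whole cache or its part of each request.

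The ratio of the bounds is at most $e/(e-1)$, because
$$1-(1-1/N)^{K_2}\ge1-e^{-K_2/N}\ge(1-1/e)\min\{K_2/N,1\}.$$

### B. A Tensor Placement

Write $K=K_2$. By memory sharing with $(0,N,0,0)$, it suffices to attain the lower bound at $M_1=N/K$.

Let $B=KN^{K-1}$ and split each file into $K$ equal parts. Arrange the $k$-th parts of all files as an array $T_k$ indexed by $[N]^K$. The entry at $(n_1,\dots,n_K)$ is the symbol with index $(n_j)_{j\ne k}$ in part $k$ of $W_{n_k}$.

Each mirror site stores $T=T_1+\dots+T_K$. Its user $k$ stores all $T_j$ with $j\ne k$. Thus $M_1=N/K$ and $M_2=N-N/K$.

Regard the arrays as linear forms on $(\mathbb F_q^N)^{\otimes K}$. For requests $\mathbf d_1,\dots,\mathbf d_K$ at one mirror site, let
$$E_k=\mathbb F_q^N\otimes\dots\otimes\langle\mathbf d_k\rangle\otimes\dots\otimes\mathbb F_q^N,$$
with $\langle\mathbf d_k\rangle$ in position $k$. User $k$ lacks only part $k$ of $L_{\mathbf d_k}$, which is the restriction of $T_k$ to $E_k$.

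The mirror site sends the requests, at vanishing load, and the restriction of $T$ to $E_1+\dots+E_K$. User $k$ restricts this to $E_k$ and subtracts the forms that it knows.

The quotient of the whole space by $E_1+\dots+E_K$ is $\bigotimes_k(\mathbb F_q^N/\langle\mathbf d_k\rangle)$, which has dimension at least $(N-1)^K$. The load is therefore at most
$$\frac{N^K-(N-1)^K}B=M_1\Big(1-\big(1-\tfrac1N\big)^K\Big).\qquad∎$$

## VIII. Proof of Theorem 4

The bound on $R_2^0$ follows from Theorem 3. It remains to construct a feasible function $h$.

### A. The Construction

Let $b=\lceil\sqrt{2N}\rceil$ and
$$\varphi_0(j)=\min\Big\{N,\ \sum_{i=0}^{j-1}(b-i)^+\Big\}.$$
Since $b+(b-1)+\dots+2\ge N$,
$$\varphi_0(j)<N\quad\Longrightarrow\quad j\le b-2\ \text{ and }\ \varphi_0(j)\ge2j.\tag{11}$$

For $\mathcal S\subseteq\mathcal G$, define the following quantities.

- $j$ is the number of signals $Y_{\mathbf D}$ in $\mathcal S$.
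- $\varphi=N$ if $Z\in\mathcal S$, and $\varphi=\varphi_0(j)$ otherwise.
- $A$ is the span of $\{\mathbf v:L_{\mathbf v}\in\mathcal S\}$, and $\alpha=\dim A$.
- $F_k$ is the span of $\{\mathbf d_k:Y_{\mathbf D}\in\mathcal S\}$, and $\beta_k=\dim(A\cap F_k)\le j$.
- $\psi_k=\alpha-\beta_k=\dim(A+F_k)-\dim F_k$.

Set $h=f/2$, where
$$f(\mathcal S)=\begin{cases}\min\{2N,\ \varphi+2\alpha\},&\text{if $\mathcal S$ contains no user cache},\\ \min\{2N,\ N+\varphi+\psi_k\},&\text{if $\widetilde Z_k$ is the only user cache in $\mathcal S$},\\ 2N,&\text{if $\mathcal S$ contains at least two user caches.}\end{cases}$$
Substitution shows that $h$ meets the three listed conditions with $R=b/2$. For the decoding condition, note that $\psi_k=0$ on both sides.

### B. Monotonicity

Adding an element $L_{\mathbf v}$ decreases neither $\alpha$ nor $\psi_k$. Adding $Z$ only raises $\varphi$.

Adding a signal lowers $\psi_k$ by at most 1. By (11), it also either raises $\varphi$ by at least 2 or leaves $\varphi=N$. In the latter case the second line of $f$ equals $2N$. So none of these additions decreases $f$.

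It remains to add $\widetilde Z_k$ to a set with no user cache. If the new value is below $2N$, then $\varphi+\psi_k<N$, and (11) gives $\varphi\ge2\beta_k$. Hence $\alpha+\beta_k=\psi_k+2\beta_k<N$. This is equivalent to $\varphi+2\alpha<N+\varphi+\psi_k$.

### C. Submodularity

It suffices to show that, for distinct $x,x'\notin\mathcal S$,
$$f(\mathcal S\cup\{x\})+f(\mathcal S\cup\{x'\})\ge f(\mathcal S\cup\{x,x'\})+f(\mathcal S).\tag{12}$$
If a term on the left equals $2N$, then (12) follows from monotonicity. Otherwise the truncation at $2N$ can affect only the first term on the right, where it helps. Up to exchanging $x$ and $x'$, four cases remain.

1. *No user cache is involved.* Both $\varphi$ and $\alpha$ are submodular, so (12) holds.

2. *$\widetilde Z_k\in\mathcal S$.* Then no other user cache is involved, and neither is $Z$. The function $\dim(A+F_k)$ is submodular. The function $\varphi-\dim F_k$ depends only on the signals, so it satisfies (12) with equality unless both $x$ and $x'$ are signals. In that case $\varphi_0(j+1)<N$, so $2\varphi_0(j+1)-\varphi_0(j)-\varphi_0(j+2)\ge1$. The corresponding expression for $\dim F_k$ is at most 1. Hence (12) holds.

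3. *$x=\widetilde Z_k$ is the only user cache involved.* Adding $x'$ raises $\psi_k$ by no more than it raises $\alpha$. So it raises $N+\varphi+\psi_k$ by no more than it raises $\varphi+2\alpha$, which gives (12).

4. *$x=\widetilde Z_k$ and $x'=\widetilde Z_l$, and $\mathcal S$ contains no user cache.* Here $\varphi<N$, so $\varphi\ge2j\ge\beta_k+\beta_l$. The left side of (12) equals
$$2N+2\varphi+2\alpha-\beta_k-\beta_l\ \ge\ 2N+\varphi+2\alpha,$$
which is at least the right side.

Thus $h$ is feasible, and $R_{\rm LP}\le b/2$. ∎

## IX. Conclusion

For $N\ge K_1K_2$ and $1\le M_2<N$, we determined the memory price of security in hierarchical caching, and the secure load region, up to absolute constants. With many users and $M_2\ge\sqrt N$, the price is of order $(1-M_2/N)\sqrt N$ files. Demand privacy and linear function retrieval change at most the constants. For a silent server without security and $M_1+M_2=N$, we found the exact mirror load when $M_1\le N/K_2$. We also showed that the Shannon bound can miss the optimal load by a polynomial factor.

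Several questions remain open. The leading constant in the square-root law is located only between $\sqrt2$ and $2$. Theorem 2 does not decide whether $R_1=0$ is possible when $\Delta$ is comparable to $y$. Theorem 3 leaves a gap of up to $e/(e-1)$ for $M_1>N/K_2$. Our schemes also use exponential subpacketization, which we have not tried to reduce.

## Appendix: Proof of Lemma 2

For (b), take $s_1$ mirror sites, including the first, and $s_2$ users of each. Choose $\lceil N/s\rceil$ demand matrices in which these users together request every file. Let $C$ consist of the caches of these mirror sites and users, together with the corresponding server signals.

The collection $C$ and the coins determine $\mathcal W$. The coins are independent of $(C,\mathcal W)$, so $H(\mathcal W\mid C)=0$. Therefore
$$N+\kappa=H(\mathcal W,Z)\le H(C)\le s_1M_1+sM_2+\lceil N/s\rceil R_1.$$

For (a), take $s=1$ in the same argument and use $H(Z,\widetilde Z_k)\le M_1+M_2-I(Z;\widetilde Z_k)$.

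For (c), the caches of $s$ users of mirror site 1 and $\lceil N/s\rceil$ local signals determine $\mathcal W$. The signals carry at most $\lceil N/s\rceil\rho$ information about $\mathcal W$, and the caches add at most $sM_2$.

For (d), the bound $\rho\le R_2$ is immediate. Fix a local matrix, with server signal $X$ and mirror signal $Y$. Security gives $I(Y;\mathcal W)=0$. Since $Y$ depends on $\Theta$ only through $(Z,X)$,
$$I(Y;\Theta)=I(Y;\Theta\mid\mathcal W)=I(Y;Z,X\mid\mathcal W)\le H(Z,X\mid\mathcal W)\le\kappa+R_1.\qquad∎$$
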